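# Tukey's Depth as a Likelihood Ratio: Rate Optimality in High Dimensions at Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) showed that Tukey's depth is a monotone function of a projection based empirical likelihood. We prove that the corresponding likelihood ratio test is rate optimal in high dimensions. Let $n\ge Cp$ observations, with $C$ a large constant, come from a $p$-variate normal scale mixture whose normalized inverse scale has a bounded third moment. Normal and Cauchy laws, and the $t$ laws between them, qualify. The dispersion matrix is unknown, and an adversary replaces a fraction $\epsilon$ of the data. For Mahalanobis distances in a bounded range, the depth of a hypothesized centre detects a displacement of order
$$p^{1/4}n^{-1/2}+\epsilon^{1/2}(p/n)^{1/4}+\epsilon ,$$
and no test detects one of smaller order. The test uses neither the dispersion matrix nor the mixing law. The main step shows that, for large $p$, the expected depth at distance $\alpha$ decreases with a slope of exact order $n\alpha/\sqrt{\alpha^2+p/n}$. Averaged over directions, no statistic with bounded sensitivity to single observations has a slope of larger order. Interval hypotheses, general elliptic laws under a radial moment condition, and regression through the origin under joint ellipticity are also treated.

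**Key words and phrases:** *Halfspace depth, empirical likelihood, Hodges' sign test, robust testing, minimax rate, Gaussian isoperimetry.*

**AMS subject classifications:** *Primary 62H15; secondary 62G35, 62C20.*

## 1. Introduction

Depth and likelihood both rank the possible centres of a multivariate dataset. Tukey's (1975) depth counts the observations in the least populated halfspace containing the candidate. It is affine invariant and resists outliers (Donoho and Gasko, 1992). Zhang (2002) asked whether this ranking has a likelihood interpretation. He showed that it is the ranking given by Owen's (1988) empirical likelihood for the median, taken in the least favorable projection. Likelihood ratios matter mainly because they give the best tests, and censored likelihood ratios give the best robust tests (Huber, 1965). This paper asks whether the depth is a likelihood in that stronger sense.

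The test in question rejects a hypothesized centre when its depth is small. In the plane it is the sign test of Hodges (1955); see Chaudhuri and Sengupta (1993) for higher fixed dimensions. When the dimension $p$ grows, the usual tool is a uniform bound of order $\sqrt{p/n}$ between the normalized sample depth and the population depth. This gives the optimal error for estimating the centre (Chen, Gao and Ren, 2018; see also Minsker and Shen, 2024), but it is too coarse for testing. At the normal law, quadratic statistics detect displacements of order $p^{1/4}/\sqrt n$ (Bai and Saranadasa, 1996; Ingster and Suslina, 2003). Such a displacement changes the population depth by much less than the uniform bound.

Quadratic statistics are not robust, and robust tests at these distances are recent. Suppose that the law is normal with known covariance, and that an adversary who sees the data replaces a fraction $\epsilon$ of them. Narayanan (2022) and Canonne, Hopkins, Li, Liu and Narayanan (2023) showed that $\sqrt p/\alpha^2+p\epsilon^2/\alpha^4$ observations are necessary and sufficient to detect a displacement $\alpha$, up to logarithmic factors. Their tests modify a quadratic statistic by filtering or Lipschitz extension. Narayanan also allows an unknown covariance of bounded norm, with the displacement then measured in Euclidean distance.

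We show that, for $n\ge Cp$, the unmodified depth attains this rate with no logarithmic loss. It does so in Mahalanobis distance, for an arbitrary unknown dispersion matrix, and simultaneously over a class of normal scale mixtures that includes laws with no mean. We prove a matching lower bound at every law in the class, and show that $n\ge p$ is necessary for any test. The upper bounds follow from one theorem, which determines the slope of the expected depth at arbitrarily small distances. That theorem also shows that the depth ranks given points more finely than the uniform bound suggests.

The proof has two parts. First, the effect of one observation on the depth is the indicator of a random convex cone. Gaussian isoperimetry then reduces the slope to a question about the least favorable directions. Second, all these directions are shown to be positively correlated with the sample mean near the centre, and with the displacement away from it. Here we compare the maximum of an empirical process over the sphere with its maximum over a band. Restriction to bands is a familiar device for spherical spin glasses (Subag, 2024), and the ground state in an external field (Chen and Sen, 2017) is a Gaussian analogue of our statistic. No result from that theory is used. The lower bounds follow known ideas: the product prior of Ingster and Suslina (2003), and the coupling method of Acharya, Sun and Zhang (2018) and Narayanan (2022).

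Optimality is meant up to constant factors throughout. We do not obtain sharp constants or a limit law. The results are also not algorithmic, since computing the depth is NP-hard when $p$ is part of the input (Johnson and Preparata, 1978).

Section 2 introduces the model and states the slope theorem. Section 3 gives its consequences for testing and estimation, and Section 4 treats regression depth. All proofs are in Section 5.

## 2. The depth as a function of distance

### 2.1. Depth, outlyingness and empirical likelihood

Let $x_1,\dots,x_n\in R^p$ and let $S$ be the unit sphere. Put $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ for $t\le0$. The depth of a point $\theta_0$ and its dual outlyingness are
$$
\begin{aligned}
D_n(\theta_0)&=\min_{a\in S}\#\{i:a\cdot(x_i-\theta_0)\le0\},\\
O_n(\theta_0)&=n-2D_n(\theta_0)=\max_{a\in S}\sum_{i=1}^n\operatorname{sgn}(a\cdot(x_i-\theta_0)).
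\end{aligned}
$$
Zhang's log empirical likelihood ratio is $-nR(D_n(\theta_0)/n)$, where $R(t)=\log2+t\log t+(1-t)\log(1-t)$. Since $R$ decreases on $[0,1/2]$, the likelihood ratio test rejects $\theta_0$ for large $O_n(\theta_0)$.

Fix $K\ge1$ and $A\ge1$. The letters $c,C$ denote positive constants that depend only on $K$ and $A$ and may change from line to line. Our model is
$$x_i=\theta+w_i^{-1}\Sigma^{1/2}z_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $\Sigma$ is positive definite, $z_i\sim N(0,I_p)$, $w_i\sim Q$, and all these variables are independent. The mixing law $Q$ belongs to the class $\mathcal Q_K$ of laws on $(0,\infty)$ with
$$Ew=1,\qquad Ew^3\le K .$$
The first condition only fixes the scale of $\Sigma$. The normal law has $w=1$. The $t$ law with $\nu$ degrees of freedom has $Ew^3\le(1+1/\nu)^2$, so $K=4$ covers all $\nu\ge1$.

Write $\alpha=\alpha(\theta_0)=\|\Sigma^{-1/2}(\theta-\theta_0)\|$. By affine invariance, the law of $O_n(\theta_0)$ depends only on $n,p,Q$ and $\alpha$. Define
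$$m(\alpha)=EO_n(\theta_0),\qquad \Lambda(\alpha)=\sqrt{\alpha^2+p/n}.$$
The value $m(0)$ depends only on $n$ and $p$.

Replacing one observation changes $O_n$ by at most 2. The bounded differences inequality therefore gives, for either sign,
$$P\{\pm(O_n(\theta_0)-m(\alpha))\ge t\}\le e^{-t^2/(2n)},\qquad t>0. \tag{2.2}$$
An *$\epsilon$-contamination* is any random dataset, defined jointly with the sample, that differs from it in at most $\epsilon n$ places. It changes $O_n$ by at most $2\epsilon n$.

### 2.2. The slope of the expected depth

**Theorem 2.1.** *There are $c,C$ such that, if $p\ge C$, $n\ge Cp$ and $Q\in\mathcal Q_K$, then*
$$c\,n\Lambda'(\alpha)\le m'(\alpha)\le C\,n\Lambda'(\alpha),\qquad 0\le\alpha\le A .$$

The lower bound is the main assertion. The upper bound holds for a much larger class of statistics. Call a measurable function of the pairs $(x_i,w_i)$ *stable* if it changes by at most 2 when one pair is replaced. Let $\bar P_\alpha$ be the law of these pairs when $\Sigma=I_p$ and $\theta-\theta_0$ is uniform on the sphere of radius $\alpha$.

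**Theorem 2.2.** *For all $n,p$, all $Q\in\mathcal Q_K$ and every stable $f$,*
$$\Big|\frac{d}{d\alpha}\int f\,d\bar P_\alpha\Big|\le Cn\Lambda'(\alpha),\qquad\alpha\ge0 .$$

Thus, in the range of Theorem 2.1, the depth separates any two of the laws $\bar P_\alpha$ as well as any stable statistic, up to a constant. The competitor may use $\Sigma$, $Q$, the hidden scales and the two distances being compared.

**Corollary 2.1.** *Assume the conditions of Theorem 2.1. Let $\Theta$ be a fixed set of $k$ points with $\alpha(\eta)\le A$ for $\eta\in\Theta$, and let $0<\delta<1$. With probability at least $1-\delta$, under every $\epsilon$-contamination and for all $\eta,\eta'\in\Theta$,*
$$\Lambda(\alpha(\eta'))-\Lambda(\alpha(\eta))\ge C\Big(\epsilon+\sqrt{\log(2k/\delta)/n}\Big)\quad\Longrightarrow\quad D_n(\eta')<D_n(\eta).$$

Since $\Lambda'\ge1/\sqrt2$ for $\alpha\ge\sqrt{p/n}$, the ranking has a dimension-free resolution at distances between $\sqrt{p/n}$ and $A$.

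**Remark 2.1.** Under the conditions of Theorem 2.1, $cn\le\operatorname{Var}O_n(\theta)\le n$. At the normal law, the correlation of $O_n(\theta)$ with the parametric statistic $n\|\Sigma^{-1/2}(\bar x-\theta)\|^2$ is at least $c$.

## 3. Some properties of the depth test

### 3.1. Minimax rates

Let $0\le\alpha_0<\alpha_1\le A$, and consider
$$H_0:\alpha\le\alpha_0\qquad\text{against}\qquad H_1:\alpha\ge\alpha_1 .$$
Let $0\le\epsilon\le1$ and $0<\delta\le1/10$. A possibly randomized test is called *reliable* if both error probabilities are at most $\delta$, for all $\theta,\Sigma$ in the respective hypotheses and all $\epsilon$-contaminations. Put
$$G=\Lambda(\alpha_1)-\Lambda(\alpha_0),\qquad r=\epsilon+\sqrt{\log(1/\delta)/n}.$$
The depth test rejects $H_0$ when
$$O_n(\theta_0)>\sup_{\alpha\le\alpha_0}m(\alpha)+2\epsilon n+\sqrt{2n\log(1/\delta)}. \tag{3.1}$$

**Theorem 3.1.1.** *Consider model (2.1) with any $p\ge1$ and any $Q\in\mathcal Q_K$.*

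*(i) If $n\ge Cp$ and $G\ge Cr$, then the depth test is reliable.*

*(ii) If some test is reliable, then $n\ge p$ and $G\ge cr$. This holds even if $Q$ is known, the data consist of the pairs $(x_i,w_i)$, and $\alpha$ is known to equal $\alpha_0$ or $\alpha_1$. The bound $G\ge cr$ also holds if $\Sigma$ is known.*

For $\alpha_0=0$, the test (3.1) does not depend on $Q$. One test is then rate optimal at every law in the class.

**Corollary 3.1.1.** *Let $\alpha_0=0$, $\alpha_1\le A$, $Q\in\mathcal Q_K$ and $n\ge Cp$, and put*
$$\alpha^*=r+r^{1/2}(p/n)^{1/4}.$$
*The depth test is reliable if $\alpha_1\ge C\alpha^*$, and no test is reliable if $\alpha_1\le c\alpha^*$.*

For $\delta=1/10$, $\alpha^*$ has the order displayed in the abstract. For this $\delta$, with $\alpha_0=0$ and $C\epsilon\le\alpha_1\le A$, Theorem 3.1.1 shows that the smallest sample size admitting a reliable test has exact order
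$$p+\frac{\sqrt p}{\alpha_1^2}+\frac{p\epsilon^2}{\alpha_1^4},$$
and that the depth test attains this order.

The depth also estimates the distance itself.

**Corollary 3.1.2.** *Assume the conditions of Theorem 2.1, with $Q$ known and $\alpha\le A$. Let $\hat\alpha$ minimize $|m(\cdot)-O_n(\theta_0)|$ over $[0,A]$. Under any $\epsilon$-contamination,*
$$P\{|\Lambda(\hat\alpha)-\Lambda(\alpha)|\le Cr\}\ge1-\delta .$$
*If $r\le1$, no estimator has this property for all $\alpha\le A$ with $cr$ in place of $Cr$.*

### 3.2. Other elliptic laws

Every elliptic law with no atom at its centre has the form
$$x_i=\theta+\sqrt p\,w_i^{-1}\Sigma^{1/2}U_i, \tag{3.2}$$
where $U_i$ is uniform on $S$ and independent of $w_i>0$. The law of $O_n(\theta)$ is the same for all of them. Hence the test (3.1) with $\alpha_0=0$ has level at most $\delta$ throughout this family. Its power extends as well.

**Theorem 3.2.1.** *Consider model (3.2) with $p\ge2$ and with the law of $w_i$ in $\mathcal Q_K$. Let $\alpha_0=0$. If $n\ge Cp$ and $C\alpha^*\le\alpha_1\le A$, then the depth test is reliable.*

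We do not claim a matching lower bound at each law of the form (3.2).

## 4. Relation with regression depth

Let $(x_i,y_i)\in R^p\times R$ be a sample from a centred elliptic law with no atom at the origin. Parametrize its nonsingular dispersion matrix as the covariance matrix of the normal model
$$y=\beta\cdot x+\sigma\zeta,\qquad x\sim N(0,\Gamma),\quad\zeta\sim N(0,1)\text{ independent of }x.$$
For regression through the origin, the depth of a fit $\beta_0$ in the sense of Rousseeuw and Hubert (1999) is
$$RD_n(\beta_0)=\min_{a\in S}\#\{i:(y_i-\beta_0\cdot x_i)\,a\cdot x_i\le0\}.$$
The natural distance is the signal-to-noise ratio $\alpha=\|\Gamma^{1/2}(\beta-\beta_0)\|/\sigma$. Define the hypotheses, $G$, $r$ and reliability as in Section 3.1, with $\Gamma$ and $\sigma$ unknown.

**Theorem 4.1.** *The law of $RD_n(\beta_0)$ depends only on $n$, $p$ and $\alpha$. Use the test (3.1) with $n-2RD_n(\beta_0)$ and its expectation in place of $O_n(\theta_0)$ and $m$. With constants depending only on $A$:*

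*(i) If $n\ge Cp$ and $G\ge Cr$, this test is reliable at every elliptic law as above.*

*(ii) At the normal law, a reliable test exists only if $n\ge p$ and $G\ge cr$.*

Regression depth thus gives a rate optimal robust version of the overall $F$ test. Part (i) needs no moment condition.

## 5. Proofs of the main results

Write $N=\sqrt{np}$ and $\kappa=\sqrt{2/\pi}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
$$\vartheta=\Sigma^{-1/2}(\theta-\theta_0)=\alpha e\quad(e\in S),\qquad \xi_i=z_i+w_i\vartheta,\qquad Z=\sum_{i=1}^n z_i,$$
$$F(a,t)=\sum_{i=1}^n\operatorname{sgn}(a\cdot z_i+w_it),\qquad\Psi(t)=2E\Phi(wt)-1 .$$
Then $O:=O_n(\theta_0)=\max_{a\in S}F(a,a\cdot\vartheta)$ and $EF(a,t)=n\Psi(t)$. The function $\Psi$ is increasing, and
$$\Psi'\ge c\ \text{ on }[-2A,2A],\qquad|\Psi(t)-\kappa t|\le K|t|^3,\qquad\Psi(A)\le2\Phi(A)-1. \tag{5.1}$$
These follow respectively from $E[w1\{w>L\}]\le K/L^2$, Taylor's formula and Jensen's inequality.

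We use a standard maximal inequality. It is Proposition 2.1 of Giné and Guillou (2001), combined with symmetrization and the covering bound of Haussler (1995).

**Lemma 5.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. with law $P$. Let $\mathcal C$ be a suitably measurable class of sets of VC dimension at most $v$, each of probability at most $\tau\in(0,1]$. Then, with an absolute constant $C$,*
$$E\sup_{B\in\mathcal C}\Big|\sum_i(1_B(Y_i)-P(B))\Big|\le C\sqrt{nv\tau\log(3/\tau)}+Cv\log(3/\tau).$$

Every class below consists of Boolean combinations of a bounded number of halfspaces in $R^{p+1}$. Such classes are suitably measurable and have $v\le Cp$. In particular, for $n\ge p$,
$$E\sup_{a,t}|F(a,t)-n\Psi(t)|\le CN,\qquad n\Psi(\alpha)\le m(\alpha)\le n\Psi(\alpha)+CN. \tag{5.2}$$

Until the end of the proof of Theorem 2.1, limits refer to an arbitrary sequence with $p\to\infty$ and $p/n\to0$, along which $Q\in\mathcal Q_K$ may vary. By bounded differences, the supremum in Lemma 5.1 differs from its mean by $O_P(\sqrt n)=o_P(N)$. For fixed $\tau$ it is therefore at most
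$$C\sqrt{\tau\log(3/\tau)}\,N+o_P(N). \tag{5.3}$$
The signs of $a\cdot z+wt$ and $a\cdot z$ differ with probability at most $|t|$. Taking $\tau$ arbitrarily small in (5.3) and using (5.1), we obtain, for each fixed $B$,
$$\sup_{a\in S,\ |t|\le B\sqrt{p/n}}|F(a,t)-F(a,0)-\kappa nt|=o_P(N). \tag{5.4}$$

Let $H(a)=F(a,0)-\kappa\,a\cdot Z$. This is the sign process with its linear part removed. The next lemma says that confining $a$ to a band at height $s$ costs much less than $sN$.

**Lemma 5.2.** *There is an absolute $s_0>0$ such that, for fixed $s\in(0,s_0)$ and any nonrandom unit vectors $u$,*
$$P\Big\{\sup_{a\in S,\ a\cdot u=s}H(a)\ge\sup_{a\in S}H(a)-s^{5/4}N\Big\}\to1 .$$

**Proof:** All constants in this proof are absolute, and $s$ is sufficiently small. Put $k=\lceil s^2p\rceil$ and $\bar s=\sqrt{1-s^2}$, and split $z_i=(u_i,v_i)\in R^k\times R^{p-k}$. Let $[t]$ denote $t$ clipped to the interval $[-s^{-1/4},s^{-1/4}]$. For unit vectors $f\in R^k$ and $b\in R^{p-k}$, define
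$$J(f,b)=\sum_i\{\operatorname{sgn}(s[f\cdot u_i]+\bar s\,b\cdot v_i)-\kappa\bar s\,b\cdot v_i\},\qquad M_f=\sup_bJ(f,b).$$

*Step 1: approximation.* Suppose $a\in S$ and $\|a-(sf,\bar sb)\|\le2s^3$. The $i$th signs in $H(a)$ and $J(f,b)$ both have mean zero. They differ with probability at most $Cs^3+2\Phi(-s^{-1/4})\le Cs^3$. The linear terms differ by at most
$$2s^3\|Z\|+s\Big\|\sum_iu_i\Big\|=(2s^3+s^2+o_P(1))N.$$
By (5.3), with probability tending to one,
$$|H(a)-J(f,b)|\le s^{4/3}N\quad\text{for all such }a,f,b. \tag{5.5}$$

*Step 2: reduction to a net.* We can choose $\hat a$ with $H(\hat a)\ge\sup H-1$ so that $\hat a$ is uniform on $S$. To do so, rotate the data by an independent Haar matrix, select a near maximizer, and rotate it back. The first $k$ coordinates of $\hat a$ then have norm $s+o_P(1)$.

Let $\mathcal N$ be an $s^2$-net of the unit sphere of $R^k$ with $|\mathcal N|\le(3/s^2)^k$. With probability tending to one, $\hat a$ is within $2s^3$ of some $(sf,\bar sb)$ with $f\in\mathcal N$. Then (5.5) gives
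$$\sup H\le\max_{f\in\mathcal N}M_f+s^{4/3}N+1. \tag{5.6}$$

*Step 3: conditional concentration.* Condition on $V=(v_1,\dots,v_n)$. Each $M_f$ is the same function of the $n$ independent variables $[f\cdot u_i]$, whose law does not depend on $f$. Hence $\bar M=E(M_f\mid V)$ does not depend on $f$.

Call $i$ sensitive for $b$ if $\bar s|b\cdot v_i|\le s^{3/4}$. Only sensitive terms of $J(f,b)$ depend on $[f\cdot u_i]$. An index is sensitive with probability at most $\kappa s^{3/4}/\bar s$, and $\kappa/\bar s<1$. By (5.3), with probability tending to one, every $b$ has at most $s^{3/4}n$ sensitive indices. Fix such a $V$.

Let $M_f^{(i)}$ be the infimum of $M_f$ over the value of its $i$th variable. Always $0\le M_f-M_f^{(i)}\le2$. Take a sequence of vectors $b$ along which $J(f,b)\to M_f$ and the sensitive set is constant. For $i$ outside this set, $M_f^{(i)}=M_f$. Thus
$$\sum_i(M_f-M_f^{(i)})^2\le4s^{3/4}n .$$
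By Theorem 6.7 of Boucheron, Lugosi and Massart (2013), an almost sure bound $v$ on this sum implies $P\{M_f>\bar M+t\mid V\}\le e^{-t^2/(2v)}$. Therefore
$$P\Big\{\max_{f\in\mathcal N}M_f>\bar M+s^{4/3}N\ \Big|\ V\Big\}\le\exp\{k\log(3/s^2)-s^{23/12}p/8\}\to0 .$$

For any one $f_0$, bounded differences give $M_{f_0}\ge\bar M-o_P(N)$. By (5.5), the supremum of $H$ over $\{a\in S:a\cdot(f_0,0)=s\}$ is at least $M_{f_0}-s^{4/3}N$. Together with (5.6), this shows that it is at least $\sup H-3s^{4/3}N-o_P(N)$. Since $3s^{4/3}<s^{5/4}$, the lemma holds for $u=(f_0,0)$. Rotation invariance gives it for every $u$. ∎

**Lemma 5.3.** *Let $\mathcal A\subset S$ be the set of maximizers of $F(a,a\cdot\vartheta)$. Suppose $\alpha\le A$ and $\alpha\sqrt{n/p}\to\lambda\in[0,\infty]$. There are absolute constants $\lambda_0,\gamma\in(0,1)$ such that:*

*(i) if $\lambda\le\lambda_0$, then $P\{a\cdot Z\ge\gamma N\text{ for all }a\in\mathcal A\}\to1$;*

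*(ii) if $\lambda\ge\lambda_0$, then $P\{a\cdot e\ge\gamma\text{ for all }a\in\mathcal A\}\to1$.*

**Proof:** Suppose first that $\lambda=\infty$. By (5.2), $\Psi(\alpha\,a\cdot e)\ge\Psi(\alpha)-O_P(\sqrt{p/n})$ uniformly on $\mathcal A$. By (5.1), $\inf_{\mathcal A}a\cdot e\to1$ in probability.

Now let $\lambda<\infty$. The process $H^*(a)=\sum_i\operatorname{sgn}(a\cdot(z_i-Z/n))$ is independent of $Z$ and has a rotation invariant law. By (5.4) with $w_i\equiv1$, we have $\sup|H^*-H|=o_P(N)$. Define the convex, $\kappa$-Lipschitz function
$$h(v)=\sup_{a\in S}\{H^*(a)/N+\kappa\,a\cdot v\},\qquad v\in R^p.$$
Fix $s<s_0$ with $s^{5/4}\le\kappa s/4$. Lemma 5.2 shows that, for any random unit vector $u$ independent of $H^*$,
$$P\{h(u)\ge h(0)+\kappa s/2\}\to1. \tag{5.7}$$

Take $v=Z/N+\lambda e$ and $u=v/\|v\|$. Then $\|v\|\to\rho=\sqrt{1+\lambda^2}$ in probability. By (5.4), uniformly in $a$,
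$$F(a,a\cdot\vartheta)/N=H^*(a)/N+\kappa\,a\cdot v+o_P(1).$$
Convexity gives $h(\rho u)\ge h(u)+(\rho-1)(h(u)-h(0))$. Hence, uniformly in $a\in\mathcal A$,
$$H^*(a)/N+\kappa\,a\cdot v\ge h(u)+(\rho-1)\kappa s/2-o_P(1). \tag{5.8}$$
Since $H^*(a)/N\le h(0)$, (5.7) and (5.8) give $a\cdot Z/N\ge s/2-\lambda-o_P(1)$. This proves (i) with $\lambda_0=s/4$ and any $\gamma<s/4$.

For (ii), put $u_0=Z/\|Z\|$. We have $h(u_0)=\max_aF(a,0)/N+o_P(1)$, so $h(u_0)=m(0)/N+o_P(1)$ by (2.2). By independence and rotation invariance, $h(u)$ has the same law as $h(u_0)$. Therefore $h(u)-h(u_0)=o_P(1)$. Also,
$$H^*(a)/N+\kappa\,a\cdot Z/N\le h(u_0)+o_P(1).$$
Subtracting this from (5.8) gives $a\cdot e\ge s(\rho-1)/(2\lambda)-o_P(1)$. The ratio $(\sqrt{1+\lambda^2}-1)/\lambda$ increases with $\lambda$, so (ii) holds for a small absolute $\gamma$. ∎

**Lemma 5.4.** *Let $\mathcal A\subset S$ be nonempty, and let $\mathcal K=\{x:a\cdot x\le0\text{ for all }a\in\mathcal A\}$. For $\mu\in R^p$ and $z\sim N(0,I_p)$, put*
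$$q=P\{z+\mu\in\mathcal K\},\qquad b=-E[z1_{\mathcal K}(z+\mu)].$$
*Then $\|b\|\le1$. If $a\cdot v\ge\tau>0$ for all $a\in\mathcal A$, then $b\cdot v\ge\kappa\tau q(1-q)$.*

**Proof:** For $u\in S$, $|b\cdot u|\le E|z\cdot u|\le1$. In the second claim we may assume $0<q<1$. For $t>0$, the set $\mathcal K+tv$ contains the $t\tau$-neighborhood of $\mathcal K$. The Gaussian isoperimetric inequality (Borell, 1975) therefore gives
$$P\{z+\mu\in\mathcal K+tv\}\ge\Phi(\Phi^{-1}(q)+t\tau),$$
with equality at $t=0$. The left side equals $E[1_{\mathcal K}(z+\mu)\exp(-t\,v\cdot z-t^2\|v\|^2/2)]$. Differentiating at zero yields $b\cdot v\ge\tau\phi(\Phi^{-1}(q))$. By concavity, $\phi(\Phi^{-1}(q))\ge\kappa\min(q,1-q)$. ∎

We also need two identities. Let $f$ be a bounded measurable function of the pairs $(\xi_i,w_i)$. Put $M(\vartheta)=Ef$ and $T=\sum_iw_iz_i$. Differentiate the normal density conditionally on the $w_i$. Since $Ew^2<\infty$, dominated convergence shows that $M$ is $C^2$, with gradient and Laplacian
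$$\nabla M=\sum_iE[fw_iz_i],\qquad\Delta M=\sum_iE\big[f\,\{w_iz_i\cdot(T-w_iz_i)+w_i^2(\|z_i\|^2-p)\}\big]. \tag{5.9}$$
If $\bar M(\alpha)$ is the average of $M$ over the sphere of radius $\alpha$, the divergence theorem gives
$$\bar M'(\alpha)=\frac\alpha p\times\big(\text{average of }\Delta M\text{ over the ball of radius }\alpha\big). \tag{5.10}$$

**Proof of Theorem 2.1:** The upper bound is a case of Theorem 2.2, proved below. For the lower bound take $f=O$, so that $M(\vartheta)=m(\|\vartheta\|)$.

*Step 1: the effect of one observation.* Let $O'$, $Z'$, $T'$ and $\mathcal A'$ be the analogues of $O$, $Z$, $T$ and $\mathcal A$ for the first $n-1$ observations. Let $\mathcal K$ be the cone that Lemma 5.4 associates with $\mathcal A'$. By parity, every direction outside $\mathcal A'$ has sign sum at most $O'-2$. Hence
$$O=O'+1-2\cdot1_{\mathcal K}(\xi_n). \tag{5.11}$$
Define $q$ and $b$ as in Lemma 5.4 with $\mu=w_n\vartheta$. They are functions of $\xi_1,\dots,\xi_{n-1}$ and $w_n$. Use symmetry in (5.9), integrate out $z_n$, and note that $|O-O'|=1$. This gives
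$$m'(\alpha)=2nE[w_n\,b\cdot e],\qquad\Delta M\ge2nE[w_n\,b\cdot T']-n\sqrt{2p}\,Ew^2. \tag{5.12}$$

*Step 2: the cone is not degenerate.* We claim that, for large $n/p$ and $\alpha\le A$,
$$E[w_nq(1-q)]\ge c. \tag{5.13}$$
Averaging over the $n$ subsamples of size $n-1$ gives $(n-1)EO\le nEO'$. By (5.11), (5.2) and (5.1),
$$1-2Eq=E(O-O')\le EO/n\le2\Phi(A)-1+C\sqrt{p/n}.$$
Thus $Eq\ge c_1:=\Phi(-A)/2$. Choose $L=L(K,A)$ such that $P\{w>L\}\le c_1/2$ and $E[w1\{w\le L\}]\ge1/2$.

Let $\tilde q$ be $q$ with $w_n$ replaced by an independent copy $\tilde w$, and suppose $w_n,\tilde w\le L$. The Cauchy–Schwarz inequality, applied to the normal likelihood ratio, gives $\tilde q^2\le q\exp(L^2A^2)$. Since $\mathcal K$ lies in a halfspace through the origin, $1-q\ge\Phi(-LA)$. Consequently
$$E[w_nq(1-q)]\ge\Phi(-LA)\exp(-L^2A^2)\,E[w_n1\{w_n\le L\}]\,E[\tilde q^21\{\tilde w\le L\}].$$
The last expectation is at least $(c_1/2)^2$, which proves (5.13).

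*Step 3: large distances.* Consider a sequence with $\alpha\le A$ and $\alpha\sqrt{n/p}\to\lambda\ge\lambda_0$. Apply Lemma 5.3(ii) to the first $n-1$ observations. On the event in that lemma, $b\cdot e\ge\kappa\gamma q(1-q)$ by Lemma 5.4. Off the event, $b\cdot e\ge-1$. The event is independent of $w_n$, and its probability tends to one. So (5.12) and (5.13) give
$$\liminf m'(\alpha)/n\ge c. \tag{5.14}$$

*Step 4: small distances.* Now suppose $\lambda\le\lambda_0$. We first replace $T'$ by $Z'$ in (5.12). For a single observation, put
$$g(\xi)=E[(w-1)z\mid\xi],\qquad\omega=E[w-1\mid e\cdot\xi].$$
The vector $w_nb$ is a function of $\xi_1,\dots,\xi_{n-1},w_n$, and the $g(\xi_j)$ are independent and centred. Hence
$$|E[w_n\,b\cdot(T'-Z')]|\le E\Big\|\sum_{j<n}g(\xi_j)\Big\|\le\{nE\|g(\xi)\|^2\}^{1/2}.$$
The components of $z$ and $\xi$ orthogonal to $e$ coincide, and they are independent of $(w,e\cdot z)$. Therefore $E\|g(\xi)\|^2\le\operatorname{Var}w+pE\omega^2$.

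For any measurable $\psi$ with $|\psi|\le1$,
$$E[(w-1)\psi(e\cdot\xi)]=E[(w-1)\{\psi(e\cdot z+\alpha w)-\psi(e\cdot z)\}]\le\alpha E[w|w-1|],$$
because the densities of $N(t,1)$ and $N(0,1)$ are at $L^1$ distance at most $|t|$. Thus $E|\omega|\le C\alpha$, and
$$E\omega^2\le(E|\omega|\,E|\omega|^3)^{1/2}\le C\alpha^{1/2}\to0.$$
It follows that $E[w_n\,b\cdot(T'-Z')]=o(N)$.

On the event of Lemma 5.3(i) for the first $n-1$ observations, Lemma 5.4 gives
$$b\cdot Z'\ge\kappa\gamma\sqrt{(n-1)p}\;q(1-q).$$
Off that event, $b\cdot Z'\ge-\|Z'\|$. Since $E\|Z'\|^2\le N^2$, the complement contributes $o(N)$ to the expectation. By (5.12) and (5.13),
$$\liminf\Delta M(\vartheta)/(nN)\ge c. \tag{5.15}$$

*Step 5: conclusion.* The constants in (5.14) and (5.15) do not depend on the sequence. Hence there are $c,C$ such that, for $p\ge C$, $n\ge Cp$ and $Q\in\mathcal Q_K$,
$$m'(\alpha)\ge cn\quad(\lambda_0\sqrt{p/n}\le\alpha\le A),\qquad\Delta M(\vartheta)\ge cnN\quad(\|\vartheta\|\le\lambda_0\sqrt{p/n}).$$
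Indeed, a sequence of counterexamples would have a subsequence along which $\alpha\sqrt{n/p}$ converges in $[0,\infty]$, contradicting (5.14) or (5.15).

In the first range the theorem follows from $\Lambda'\le1$. In the second, (5.10) gives $m'(\alpha)\ge cn\alpha\sqrt{n/p}\ge cn\Lambda'(\alpha)$. ∎

**Proof of Theorem 2.2:** A stable $f$ is bounded. When all variables except $z_i$ are fixed, it lies within 1 of a constant. The factors multiplying $f$ in the $i$th terms of (5.9) have conditional mean zero, so this constant may be subtracted. We obtain $\|\nabla M\|\le n$ and
$$|\Delta M|\le n(npEw^2)^{1/2}+n\sqrt{2p}\,Ew^2\le CnN.$$
By (5.10), $|\bar M'(\alpha)|\le Cn\min(1,\alpha\sqrt{n/p})\le Cn\Lambda'(\alpha)$. ∎

**Proof of Corollary 2.1:** By (2.2), with probability at least $1-\delta$, every contaminated value $O_n(\eta)$, $\eta\in\Theta$, is within $2\epsilon n+\sqrt{2n\log(2k/\delta)}$ of $m(\alpha(\eta))$. Now integrate the lower bound of Theorem 2.1. ∎

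**Proof of Remark 2.1:** The law of $O_n(\theta)$ does not depend on $Q$, so take $w\equiv1$. Bounded differences give $\operatorname{Var}O\le n$. By (5.9) and Step 5 above, $\operatorname{Cov}(O,\|Z\|^2)=\Delta M(0)\ge cnN$. Since $\operatorname{Var}\|Z\|^2=2n^2p$, both claims follow. ∎

**Proof of Theorem 3.1.1:** (i) Put $m_0=\sup_{\alpha\le\alpha_0}m(\alpha)$. The level is at most $\delta$ by (2.2). We claim that
$$m(\alpha)-m_0\ge cnG-C\sqrt n\qquad\text{for all }\alpha\ge\alpha_1. \tag{5.16}$$
For large $p$, apply Theorem 2.1 with $2A$ in place of $A$. This gives (5.16) for $\alpha\le2A$. For $\alpha>2A$ and large $n/p$, (5.1) and (5.2) give $m(\alpha)\ge n\Psi(2A)\ge m(A)\ge m(\alpha_1)$. For the remaining bounded values of $p$, (5.1) and (5.2) give $m(\alpha)-m_0\ge cn(\alpha_1-\alpha_0)-C\sqrt n$, and $\alpha_1-\alpha_0\ge G$. This proves (5.16).

If $G\ge Cr$, the right side of (5.16) exceeds $4\epsilon n+2\sqrt{2n\log(1/\delta)}$. By (2.2), the second error probability is then at most $\delta$.

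(ii) We prove three lower bounds, taking $\theta_0=0$.

*Contamination.* The number of pairs in which two datasets differ is a lower semicontinuous metric. By Kantorovich–Rubinstein duality for such metrics (Villani, 2003, Theorem 1.14), its least expectation over couplings of $\bar P_{\alpha_0}$ and $\bar P_{\alpha_1}$ equals
$$\tfrac12\sup_{f\text{ stable}}\int f\,d(\bar P_{\alpha_1}-\bar P_{\alpha_0}).$$
By Theorem 2.2 this is at most $CnG$.

Let $\epsilon>0$. Given data from $\bar P_{\alpha_1}$, the adversary draws the coupled dataset and substitutes it whenever at most $\epsilon n$ changes are needed. By Markov's inequality, the resulting law is within $CG/\epsilon$ of $\bar P_{\alpha_0}$ in total variation. Reliability forces $2\delta\ge1-CG/\epsilon$, so $G\ge c\epsilon$.

*Sampling error.* Take $\Sigma=I_p$ and no contamination. Under $H_j$, let the coordinates of $\vartheta$ be independent and uniform on $\pm\alpha_j/\sqrt p$. Condition on the $w_i$ and put $W=\sum_iw_i^2$. The sufficient statistic $W^{-1/2}\sum_iw_i\xi_i$ has independent coordinates with law $\nu_{u_j}$, where
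$$\nu_u=\tfrac12N(\sqrt u,1)+\tfrac12N(-\sqrt u,1),\qquad u_j=W\alpha_j^2/p.$$

Let $\varrho$ be the Hellinger affinity of $\nu_{u_0}$ and $\nu_{u_1}$. Joint concavity of the affinity gives $\varrho\ge\exp\{-(\sqrt{u_1}-\sqrt{u_0})^2/8\}$. The density of $\nu_u$ is $\phi(t)\exp(-u/2)\cosh(t\sqrt u)$, and its score in $u$ is at most $(1+t^2)/2$ in absolute value. So the Fisher information is bounded on $[0,1]$, and $1-\varrho\le C(u_1-u_0)^2$ when $u_1\le1$. Together these bounds give
$$-\log\varrho\le C(u_1-u_0)^2/(1+u_1).$$

The event $W\le2nEw^2$ has probability at least $1/2$. On it,
$$-p\log\varrho\le\frac{CW^2(\alpha_1^2-\alpha_0^2)^2}{p+W\alpha_1^2}\le\frac{Cn(\alpha_1^2-\alpha_0^2)^2}{\Lambda(\alpha_1)^2}\le CnG^2 .$$
The sum of the two conditional errors of any test is at least $\varrho^{2p}/2$. Hence $2\delta\ge\frac14\exp(-CnG^2)$. As $\delta\le1/10$, this gives $G\ge c\sqrt{\log(1/\delta)/n}$.

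*Unknown dispersion.* Suppose $n\le p-1$. Write $z_i=(u_i,\zeta_i)\in R^{p-1}\times R$. For $v\in R^{p-1}$, consider
$$w_ix_i=(u_i,\ \zeta_i+v\cdot u_i+\alpha w_i).$$
This is model (2.1) with Mahalanobis distance $\alpha$, whatever $v$ is. Draw $v$ from $N(0,t^2I_{p-1})$. Given the $w_i$ and the matrix $B$ with rows $u_i$, the vector of last coordinates is normal with mean $\alpha(w_1,\dots,w_n)$ and covariance $I_n+t^2BB^{\top}$. Almost surely $B$ has rank $n$. The total variation distance between the laws for $\alpha_0$ and $\alpha_1$ therefore tends to zero as $t\to\infty$, and no test is reliable. ∎

**Proof of Corollaries 3.1.1 and 3.1.2:** For $\alpha_0=0$ we have $G=\alpha_1^2/(\Lambda(\alpha_1)+\sqrt{p/n})$. This lies between $1/3$ and $1$ times $\min(\alpha_1,\alpha_1^2\sqrt{n/p})$, which gives the first corollary.

For the second, $|m(\hat\alpha)-m(\alpha)|\le2|O_n(\theta_0)-m(\alpha)|\le Cnr$ with probability at least $1-\delta$, and Theorem 2.1 applies. For the converse, note that $\Lambda(A)-\Lambda(0)\ge\sqrt2-1$. For small $c$ we may thus choose $\alpha_0<\alpha_1\le A$ with $G=3cr$. An estimator with error $cr$ would give a reliable test between these two values, contrary to Theorem 3.1.1(ii). ∎

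**Proof of Theorem 3.2.1:** Let $\tilde m(\alpha)$ be the expected outlyingness under (3.2). The bound (2.2) holds with $\tilde m$, and $\tilde m(0)=m(0)$. It therefore suffices to prove (5.16) for $\tilde m$ with $\alpha_0=0$.

The density of $\sqrt p\,e\cdot U$ is bounded below on $[-1,1]$, uniformly in $p\ge2$. Taking $a=e$ gives
$$\tilde m(\alpha)\ge nP\{\sqrt p\,|e\cdot U|<w\alpha\}\ge cn\min(\alpha,A).$$
Since $m(0)\le CN$, this settles the case $\alpha>A$ and the case of bounded $p$. Assume from now on that $\alpha\le A$ and that $p$ is large.

Let $P_s$ be the law of the direction of $U+se$. For $0\le s\le1/2$, write $U+se=\rho v$ with $v\in S$. Then
$$\rho=s\,e\cdot v+d,\qquad d=U\cdot v=\{1-s^2+s^2(e\cdot v)^2\}^{1/2}.$$
The density of $P_s$ with respect to the uniform law is $\rho^{p-1}/d$. Let $\ell$ be its logarithm, and let primes denote derivatives in $s$ at fixed $v$. Both $\rho$ and $d$ are bounded away from zero and have bounded first and second derivatives. Differentiating $\|\rho v-se\|=1$ gives $\rho'=e\cdot U/d$. Hence $|\ell'|\le Cp|e\cdot U|+C$ and $|\ell''|\le Cp$.

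Let $|f|\le1$ and $k(s)=\int f\,dP_s$. Since $E(e\cdot U)^2=1/p$, on $[0,1/2]$ we have
$$|k'|\le E|\ell'|\le C\sqrt p,\qquad|k''|\le E|\ell''+\ell'^2|\le Cp .$$
Because $|k|\le1$ everywhere, it follows that
$$|k(s')-k(s)-k'(s)(s'-s)|\le Cp(s'-s)^2\qquad(0\le s\le1/4,\ s'\ge0). \tag{5.17}$$

Put $\mu=E\|z\|^{-1}$. From $1/p\le\mu^2\le E\|z\|^{-2}=1/(p-2)$ we get $\operatorname{Var}\|z\|^{-1}\le C/p^2$. The direction of $z+te$ has law $EP_{t/\|z\|}$. If $t\mu\le1/4$, (5.17) shows that this law is within $Ct^2/p$ of $P_{t\mu}$ in total variation. If $t\mu>1/4$, the same bound is trivial.

Apply this with $t=w\alpha'$, where $\alpha'=\alpha/(\mu\sqrt p)\in[\alpha/2,\alpha]$. The standardized direction of one observation from (3.2) at distance $\alpha$ is then within $C\alpha^2/p$, in total variation, of that from (2.1) at distance $\alpha'$. The outlyingness is a stable function of the directions, so Theorem 2.1 gives
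$$\tilde m(\alpha)-m(0)\ge m(\alpha')-m(0)-Cn\alpha^2/p\ge cn\{\Lambda(\alpha)-\Lambda(0)\}-Cn\alpha^2/p .$$
Finally, $\Lambda(\alpha)-\Lambda(0)\ge\alpha^2/(A+2)$, so the last term is absorbed when $p$ is large. This proves (5.16) for $\tilde m$. ∎

**Proof of Theorem 4.1:** We may take $\beta_0=0$. The regression depth depends only on the directions of the vectors $(x_i,y_i)$, so its law is the same as in the normal model. There it almost surely equals the Tukey depth of the origin among the vectors $\operatorname{sgn}(y_i)x_i$.

Put $s^2=\operatorname{Var}y$ and $w_i=|y_i|/(\kappa s)$. Regressing $x$ on $y$ gives
$$\operatorname{sgn}(y_i)x_i=w_i\theta+\Sigma^{1/2}z_i,\qquad\theta=\kappa\Gamma\beta/s,\quad\Sigma=\Gamma-\Gamma\beta\beta^{\top}\Gamma/s^2,$$
where $z_i\sim N(0,I_p)$, $w_i$ and $\operatorname{sgn}(y_i)$ are independent. Here $Ew=1$, $Ew^3=\pi<4$ and $\|\Sigma^{-1/2}\theta\|=\kappa\alpha$. After division by $w_i$, this is model (2.1) with $K=4$. Moreover,
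$$\kappa^2G\le\Lambda(\kappa\alpha_1)-\Lambda(\kappa\alpha_0)\le G.$$
The first assertion follows, and (i) follows from Theorem 3.1.1(i).

Conversely, every pair $(\theta,\Sigma)$ arises from a normal regression model with $s=1$. The regression data are then equivalent to the pairs in Theorem 3.1.1(ii), together with independent random signs. That theorem gives (ii). ∎
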